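# TIGHT BOUNDS FOR SIMULATING QUERIES BY INDEPENDENT SAMPLES IN SYMMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem about strings of length $n$ is *symmetric* if its answer does not depend on the order of the symbols. It can be solved either by querying the string or by drawing independent samples from the distribution of its symbols. The two models are known to be equivalent up to about $\sqrt n$ queries. Beyond that point, Raskhodnikova, Ron, Shpilka, and Smith [*SIAM J. Comput.*, 39 (2009), pp. 813–842] gave a lossy reduction for the distinct elements problem. We determine how the models are related in general. Every symmetric problem solvable with $q\le n^{3/4}$ adaptive queries is solvable with $O(q+q^2/\sqrt n)$ samples, over any alphabet. This is optimal even for property testing at constant distance: there is a property that can be tested with $O(n^{3/4})$ queries but requires $\Omega(n)$ samples. We also show that the gap disappears for two broad classes. For approximation problems, $q$ samples simulate $q$ queries exactly, on an input in which $O(q)$ symbols have been changed in expectation. For testing properties that are also invariant under renaming the symbols, $O(q)$ samples suffice, given any constant slack in the distance parameter.

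**Key words.** query complexity, distribution testing, sampling without replacement, symmetric properties, Poissonization

**AMS subject classifications.** 68Q17, 68W20, 62D05

## 1. Introduction

Think of a string of length $n$ as $n$ colored balls, and consider a question whose answer depends only on the number of balls of each color. We compare two kinds of algorithms for such a question.

> *A* query algorithm *adaptively chooses positions and learns their colors.*

> *A* uniform algorithm *receives the colors of independent, uniformly random balls, but not their positions.*

The first is the standard model of sublinear algorithms. The second is the standard model of distribution testing. The main lower bound tools, such as Poissonization and moment matching, were developed for the second, so one would like to know what they imply for the first.

Bar-Yossef, Kumar, and Sivakumar [BKS01] showed that, for symmetric problems, queries are equivalent to samples taken *without* replacement. Up to about $\sqrt n$ samples, replacement hardly matters, since no ball is likely to be drawn twice. After that, a uniform algorithm cannot tell two balls of the same color from one ball seen twice. Raskhodnikova et al. [RRSS09, section 3] faced this obstacle in proving their nearly linear lower bound for DISTINCT-ELEMENTS. They overcame it for that problem, losing a factor of 10 in the number of colors. We ask what replacement costs for an arbitrary symmetric problem.

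### 1.1. A threshold at $n^{3/4}$ queries

We prove that $q\le n^{3/4}$ queries can always be replaced by
$$O\big(q+q^2/\sqrt n\big)$$
samples. The problem may have an arbitrary promise, and neither the promise nor the accuracy changes. In particular, every symmetric problem with query complexity $o(n^{3/4})$ has sublinear sample complexity. This holds even though, for $q\gg\sqrt n$, the samples drawn with and without replacement can have statistical difference close to 1.

We also prove a matching lower bound. It holds for testing a property at *constant* distance, where $O(n)$ samples always suffice. At the top of the range, it gives a property with an $O(n^{3/4})$-query tester for which a uniform algorithm can do essentially no better than learn the input. Thus testing a symmetric property of strings and testing the corresponding property of distributions are different tasks, and $n^{3/4}$ is the point at which sublinear complexity stops transferring.

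### 1.2. Techniques

*A signed simulation.* We do not try to generate a sample without replacement. Instead, we estimate the probability that the query algorithm would accept one. Replacement can be undone in expectation by applying a signed weighting to each sample. The total absolute weight can be exponential in $q^2/n$, so the difficulty is to bound the variance. We do so by proving that the operator associated with one ball is a contraction between two weighted $L^2$ spaces. This statement extends to $n$ balls by tensorization.

*Codes with one missing constraint.* For the lower bound, the balls carry local views of codewords of an expander code. A word can violate the constraints of only one vertex and still be far from the code. We remove the ball of that vertex and duplicate another ball. All local views that remain are consistent. A query algorithm finds the duplicates, while for a uniform algorithm they are masked by balls drawn twice.

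### 1.3. Results for other classes of problems

The separation uses a tester that need not accept inputs close to the property, and it uses the names of the colors. We show that both features are necessary.

*Approximation and tolerant testing.* From $q$ samples of $x$ one can exactly simulate $q$ queries to a random string at expected relative distance $O(q/n)$ from $x$. The reduction in [RRSS09] also uses an auxiliary string, but that string can be at constant distance from $x$. For DISTINCT-ELEMENTS, our reduction replaces the factor of 10 by an additive error of $O(q)$.

*Properties invariant under renaming colors.* This is the class to which the lower bound method of [RRSS09] applies. We show that here samples are as good as queries up to a constant factor, even for nontolerant testing. This does not follow from the preceding result, since tolerance can raise the complexity almost quadratically (see [CFG⁺22]).

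### 1.4. Related research

Classical results bound the statistical difference between sampling with and without replacement. It is small if $q\ll\sqrt n$ [Fre77], or if the alphabet is small compared with $(n/q)^2$ [Sta78, DF80]. Sudan [Sud10] pointed out the connection between symmetric properties and distribution testing. Goldreich and Ron [GR16] developed it for strings that are long relative to the alphabet size. Sharper bounds for support size and distinct elements appear in [VV11, WY18]. We know of no earlier simulation for arbitrary symmetric problems and alphabets beyond the birthday bound, and of no earlier polynomial separation at constant distance.

We borrow several ideas. Signed weights appear in the Good–Toulmin estimator [GT56] and in finite de Finetti representations [KS06]. Our codes are those of Tanner [Tan81] and Sipser and Spielman [SS96]. The use of distant words that violate few checks is in the spirit of Ben-Sasson, Harsha, and Raskhodnikova [BHR05]. Section 6 builds on the comparison of collision counts in [RRSS09]. It also builds on Valiant [Val11], who introduced canonical testers for symmetric properties, separated heavy from light elements, and applied Roos's theorem [Roo99] to histograms.

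## 2. Main results

Inputs are strings in $\Sigma^n$, where $\Sigma$ is finite. The *multiplicity* of a color is the number of balls of that color. The distance $d(x,y)$ is the least fraction of the balls of $x$ that must be recolored to obtain a permutation of $y$. It equals the statistical difference between the two color distributions. For a set $\mathcal N$ of strings, let $\mathcal N^\delta$ be the set of strings within distance $\delta$ of $\mathcal N$.

A *symmetric problem* is a pair $(\mathcal Y,\mathcal N)$ of disjoint nonempty sets of strings, each closed under permuting positions. It is *fully symmetric* if both sets are also closed under permuting $\Sigma$. Let $Q(\mathcal Y,\mathcal N)$ and $S(\mathcal Y,\mathcal N)$ be the numbers of queries and of samples, respectively, needed to distinguish the two sets with success probability $2/3$. When $\mathcal Y=\mathcal P$ and $\mathcal N$ consists of the strings at distance at least $\varepsilon$ from $\mathcal P$, we write $Q_\varepsilon(\mathcal P)$ and $S_\varepsilon(\mathcal P)$. Implied constants are absolute unless stated otherwise.

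Clearly $Q\le S$. An input has at most $n$ colors, so learning its color distribution gives
$$S(\mathcal Y,\mathcal N)=O(n/\delta^2)\quad\text{whenever } d(\mathcal Y,\mathcal N)\ge\delta. \tag{1}$$

**Theorem 2.1** (simulation). *Every symmetric problem with $Q(\mathcal Y,\mathcal N)=q\le n^{3/4}$ satisfies $S(\mathcal Y,\mathcal N)=O(q+q^2/\sqrt n)$.*

**Theorem 2.2** (separation). *There is a constant $C$ such that, for all sufficiently large $n$ and every divisor $m$ of $n$ with $C\log n\le m\le\sqrt n$, some symmetric property $\mathcal P$ over an alphabet of size $n^{O(1)}$ satisfies the following.*

1. *$Q_\varepsilon(\mathcal P)=O(\sqrt{nm/\varepsilon})$ for every $\varepsilon>0$, by a nonadaptive tester with one-sided error.*
2. *$S_{1/800}(\mathcal P)=\Omega(m\sqrt n)$.*

Taking $m$ to be a suitable power of two and using (1), we obtain the worst-case relation between the models.

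**Corollary 2.3.** *Fix $0<\varepsilon\le1/800$. Let $n$ be a sufficiently large power of two, and let $q\ge C_\varepsilon\sqrt{n\log n}$. The largest value of $S_\varepsilon(\mathcal P)$ over symmetric properties with $Q_\varepsilon(\mathcal P)\le q$ is $\Theta_\varepsilon(\min\{n,\ q^2/\sqrt n\})$.*

Below this range of $q$, the overhead in Theorem 2.1 is at most $O_\varepsilon(\sqrt{\log n})$.

A random string is *exchangeable* if its distribution is invariant under permuting positions.

**Theorem 2.4** (exact simulation on a nearby input). *Let $1\le q\le n/3$. There is a uniform algorithm that takes at most $q$ samples and has the following property. On every input $x$, its output is distributed exactly as the first $q$ symbols of an exchangeable random string $x'\in\Sigma^n$ with $\mathsf E[d(x,x')]\le18q/n$.*

Running a query algorithm on $x'$ gives the next corollary.

**Corollary 2.5.** *Let $q\le n/3$.*

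1. *If $(\mathcal Y^\delta,\mathcal N^\delta)$ is solvable with $q$ queries and error probability $p$, then $(\mathcal Y,\mathcal N)$ is solvable with $q$ samples and error probability at most $p+18q/(\delta n)$.*
2. *Let $g$ be a symmetric function that changes by at most 1 when one ball is recolored, such as the number of colors. If $q$ queries approximate $g$ with expected additive error at most $\Delta$, then $q$ samples do so with expected error at most $\Delta+18q$.*

In the last theorem, only one of the two sets is enlarged.

**Theorem 2.6** (fully symmetric problems). *Let $|\Sigma|\ge n$ and $0<\delta\le1/2$. If $(\mathcal Y,\mathcal N)$ is fully symmetric and $\mathcal Y\cap\mathcal N^\delta=\emptyset$, then*
$$S(\mathcal Y,\mathcal N)\le\delta^{-O(1)}\,Q(\mathcal Y,\mathcal N^\delta).$$
*In particular, $Q_\varepsilon(\mathcal P)\le S_\varepsilon(\mathcal P)\le\delta^{-O(1)}Q_{\varepsilon-\delta}(\mathcal P)$ for every fully symmetric property $\mathcal P$ and every $\varepsilon>\delta$.*

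The four theorems are proved in sections 3–6, in order. They bound numbers of samples and queries; we make no claims about running time.

## 3. Simulating queries by uniform samples

A *Bernoulli-$\sigma$ sample* includes each ball independently with probability $\sigma$. A *Poisson-$\tau$ sample* includes each ball an independent $\mathrm{Po}(\tau)$ number of times. In both cases only the multiset of colors is revealed. A uniform algorithm obtains a Poisson-$\tau$ sample by taking $\mathrm{Po}(\tau n)$ samples. By Markov's inequality, this number can be capped at $O(\tau n)$ at a small constant cost in error probability. The *histogram* of a sample records, for each $j\ge1$, the number of colors that appear exactly $j$ times.

**Lemma 3.1** (see [BKS01]). *Suppose that a symmetric problem has a $q$-query algorithm, and that $\sigma=100q/n\le1$. There is a function $f$ from multisets to $[0,1]$ whose expectation on a Bernoulli-$\sigma$ sample is at least $0.65$ for yes-instances and at most $1/3$ for no-instances. The latter bound also holds for a longer string all of whose $n$-element subsets are no-instances. If the problem is fully symmetric, then $f$ can be chosen to depend only on the histogram.*

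*Proof.* Put $f=0$ on multisets with fewer than $q$ elements. Otherwise, order the multiset at random, answer the $i$th new query with its $i$th element, and let $f$ be the acceptance probability. In the fully symmetric case, first give the colors of these $q$ elements distinct random names.

If the sample has at least $q$ elements, this is a run of the algorithm on a randomly ordered random $n$-subset of the string. By Chebyshev's inequality, the sample is smaller with probability at most $100q/(99q)^2<0.011$. □

The main step is to estimate the expectation of an arbitrary such $f$.

**Lemma 3.2.** *Let $0<\sigma\le1/6$, $\tau\ge3\sigma$, and $\eta=\sigma^4(\tau^{-1}+\tau^{-2})$. For every function $f$ from multisets to $[0,1]$ there is a real-valued function $\hat f$ such that, for every input, a Bernoulli-$\sigma$ sample $B$ and a Poisson-$\tau$ sample $P$ satisfy*
$$\mathsf E[\hat f(P)]=\mathsf E[f(B)],\qquad \mathsf E[\hat f(P)^2]\le e^{O(n\eta)}.$$

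*Proof. Construction.* Let
$$\ell(u)=\ln(1-\sigma+\sigma u),\qquad h(u)=1+\ell(u)/\tau,$$
and let $K(m,j)$ be the coefficient of $u^j$ in $h(u)^m$. Both functions are analytic in a neighborhood of the disk $|u|\le2$. Hence $|K(m,j)|\le 2^{-j}\max_{|u|=2}|h(u)|^m$, which justifies all exchanges of sums below. Writing a multiset as its vector of color counts, define
$$\hat f\big((m_c)_{c\in\Sigma}\big)=\sum_{(j_c)}f\big((j_c)\big)\prod_{c\in\Sigma}K(m_c,j_c).$$

*Analysis for one ball.* Let $M\sim\mathrm{Po}(\tau)$, let $\|\cdot\|$ be the $L^2$ norm with respect to $M$, and put $T\varphi(m)=\sum_jK(m,j)\varphi(j)$. Since $\mathsf E[h(u)^M]=e^{\ell(u)}=1-\sigma+\sigma u$,
$$\mathsf E[T\varphi(M)]=(1-\sigma)\varphi(0)+\sigma\varphi(1). \tag{2}$$
Similarly, $\mathsf E[h(u)^Mh(v)^M]=\exp(\ell(u)+\ell(v)+\ell(u)\ell(v)/\tau)$. Taking the coefficient of $u^jv^j$ gives
$$\|K(\cdot,j)\|^2=\sum_{k\ge0}\frac1{k!\,\tau^k}\Big([u^j]\,e^{\ell(u)}\ell(u)^k\Big)^2.$$

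Let $j\ge2$, and write $z=\sigma(u-1)$. On the circle $|u|=2$ we have $|z|\le3\sigma\le1/2$. The term $k=0$ vanishes. For $k=1$, we use $[u^j]z=0$ and $|(1+z)\ln(1+z)-z|\le|z|^2$, so Cauchy's estimate bounds the coefficient by $9\sigma^22^{-j}$. For $k\ge2$, it bounds the coefficient by $\frac32(6\sigma)^k2^{-j}$. As $36\sigma^2/\tau\le2$, we conclude that
$$\|K(\cdot,j)\|^2=O(\eta\,4^{-j})\qquad(j\ge2). \tag{3}$$

Now let $\varphi$ be bounded. Put $\Delta=\varphi(1)-\varphi(0)$ and write $\varphi(j)=\varphi(0)+\Delta j+\psi(j)$, so that $\psi(0)=\psi(1)=0$. Since $h(1)=1$ and $h'(1)=\sigma/\tau$,
$$T\varphi(m)=\varphi(0)+\Delta\sigma m/\tau+T\psi(m).$$
By (3) and the Cauchy–Schwarz inequality,
$$\|T\psi\|^2\le O(\eta)\Big(\sum_{j\ge2}2^{-j}|\psi(j)|\Big)^2\le O(\eta)\sum_{j\ge0}2^{-j}\varphi(j)^2.$$
Moreover,
$$\mathsf{Var}[T\varphi(M)]\le 2\Delta^2\sigma^2/\tau+2\|T\psi\|^2\le\sigma(1-\sigma)\Delta^2+2\|T\psi\|^2.$$
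The square of (2) plus $\sigma(1-\sigma)\Delta^2$ equals $(1-\sigma)\varphi(0)^2+\sigma\varphi(1)^2$. Therefore, for an absolute constant $C$,
$$\|T\varphi\|^2\le\sum_{j\ge0}\omega(j)\varphi(j)^2,\qquad \omega(j)=(1-\sigma)\mathbf 1_{j=0}+\sigma\mathbf 1_{j=1}+C\eta2^{-j}. \tag{4}$$

*Analysis for $n$ balls.* Fix the input. Let $F(j_1,\dots,j_n)$ be the value of $f$ on the multiset that contains ball $b$ exactly $j_b$ times. Because $h^mh^{m'}=h^{m+m'}$, the quantity $T^{\otimes n}F(m_1,\dots,m_n)$ is exactly the value of $\hat f$ on the multiset that contains ball $b$ exactly $m_b$ times.

Applying (2) in every coordinate proves the first claim. Applying (4) to one coordinate at a time gives
$$\mathsf E[\hat f(P)^2]\le\sum_{j_1,\dots,j_n}F(j_1,\dots,j_n)^2\prod_b\omega(j_b)\le(1+2C\eta)^n.\qquad\square$$

*Proof of Theorem 2.1.* For bounded $n$, use (1) with $\delta=1/n$. Otherwise $\sigma=100q/n\le1/6$. Take $f$ from Lemma 3.1, and set $\tau=3\sigma+\sigma^2\sqrt n+\sigma^4n$. Then $n\eta\le2$, so $\hat f$ has bounded variance. Averaging it over a constant number of independent Poisson samples distinguishes expectation at least $0.65$ from expectation at most $1/3$.

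The number of samples is $O(\tau n)=O(q+q^2/\sqrt n+q^4/n^2)$. For $q\le n^{3/4}$, the last term is at most the second. □

## 4. A property that separates queries from samples

This section proves Theorem 2.2. We construct a code, define the property from it, and then analyze the two kinds of algorithms.

Let $G$ be a simple $D$-regular graph on $m$ vertices with edge set $E$. For a word $z\in\mathbb F_2^E$, its *view* $z_u\in\mathbb F_2^D$ is its restriction to the edges at $u$. Given binary matrices $H_u$ with $D/8$ rows and $D$ columns, define
$$\mathcal C=\{z:H_uz_u=0\text{ for all }u\},\qquad \mathcal C_v=\{z:H_uz_u=0\text{ for all }u\ne v\}.$$
A vertex set $R$ *hides* $v$ if every word of $\mathcal C_v$ has the same views on $R\setminus\{v\}$ as some word of $\mathcal C$. If $R$ hides $v$, then so does every subset of $R$.

**Lemma 4.1.** *Under the assumptions of Theorem 2.2, one can choose $D=O(\log n)$, the graph, and the matrices so that the following hold.*

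1. *For every $v$, each nonzero word of $\mathcal C_v$ has nonzero views at $m/800$ or more vertices other than $v$.*
2. *For every $v$, we have $\mathcal C_v\ne\mathcal C$.*
3. *If $v$ is uniform and $R$ contains each vertex independently with probability $1/10$, then $R$ hides $v$ with probability at least $1-n^{-2}$.*

*Proof.* Let $D$ be a multiple of 8 that is a sufficiently large constant times $\log n$, and choose $C$ so that $m>D$. As in [AR94], take the Cayley graph of $\mathbb Z_m$ generated by a random $D/2$-subset of $\{1,\dots,\lfloor(m-1)/2\rfloor\}$ and its negatives. Each nontrivial eigenvalue is a sum of $D/2$ terms $2\cos(2\pi gk/m)$, where the generators $g$ are sampled without replacement, and it has nonpositive expectation. By Hoeffding's inequality and a union bound, we can fix a graph in which all nontrivial eigenvalues are at most $D/400$.

Choose the matrices independently and uniformly. We show that each item holds with probability $1-o(1)$.

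There are at most $2^{0.081D}$ vectors of weight at most $D/100$. Each nonzero one lies in $\ker H_u$ with probability $2^{-D/8}$. So with probability $1-o(1)$, all the kernels have minimum distance greater than $D/100$.

Assume this, and let $U$ be the set of vertices at which a nonzero $z\in\mathcal C_v$ has a nonzero view. Then $|U|\ge2$, and every vertex of $U\setminus\{v\}$ has at least $D/100$ neighbors in $U$. The eigenvalue bound gives
$$\frac{D|U|}{200}\le 2|E(U)|\le\frac{D|U|^2}m+\frac{D|U|}{400}.$$
Thus $|U|\ge m/400$, which proves item 1.

Call a vertex set $R$ *free* if the map $z\mapsto(H_uz_u)_{u\notin R}$, restricted to words that vanish on all edges touching $R$, is surjective. If $R\setminus\{v\}$ is free, then $R$ hides $v$. Indeed, we can cancel the syndrome at $v$ without changing any other syndrome or any view on $R\setminus\{v\}$.

Fix a set $R$ such that every vertex has at least $D/2$ neighbors outside $R$. If $R$ is not free, then some nontrivial combination $\sum_{u\notin R}a_u^{\mathsf T}H_uz_u$ has coefficient zero on every edge of $G-R$. Fix the vectors $a_u$, and let $U=\{u:a_u\ne0\}$. At least $D|U|/4$ edges of $G-R$ touch $U$, and their coefficients are independent uniform bits. Hence
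$$\Pr[R\text{ is not free}]\le\sum_{U\ne\emptyset}2^{D|U|/8}\,2^{-D|U|/4}\le(1+2^{-D/8})^m-1\le n^{-3}.$$

Taking $R=\emptyset$ proves item 2. For the random set in item 3, the assumption on neighbors fails with probability at most $me^{-\Omega(D)}\le n^{-3}$. The failure probability in item 3, averaged over the matrices, is therefore at most $2n^{-3}$. Markov's inequality completes the proof. □

**Definition 4.2** (the property $\mathcal P$). *A color is a triple $(b,u,a)$, where $b\in[n/m]$ is a block, $u$ is a vertex, and $a\in\ker H_u$. Its* slot *is $(b,u)$. Two distinct balls* conflict *if they have the same slot, or if they belong to adjacent vertices of one block and disagree on the common edge. A string is in $\mathcal P$ if it has no conflicts.*

There are $n$ slots and at most $n2^D=n^{O(1)}$ colors. A string in $\mathcal P$ fills each slot once and describes a word of $\mathcal C$ in each block.

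*Proof of Theorem 2.2(1).* Take a maximal collection of disjoint conflicting pairs, and let $k$ be its size. After these $2k$ balls are removed, at most $2k$ blocks have an empty slot, and every other block describes a codeword. Thus recoloring at most $2km$ balls puts the string in $\mathcal P$. A string at distance at least $\varepsilon$ therefore has $k\ge\varepsilon n/(2m)$.

Query each position with probability $\min\{1,\sqrt{6m/(\varepsilon n)}\}$, and reject on seeing a conflict. All $k$ pairs are missed with probability at most $e^{-3}$. Capping the number of queries at ten times its expectation adds at most $1/10$ to the error. □

*Proof of Theorem 2.2(2).* For each $v$, fix a word $z^v\in\mathcal C_v\setminus\mathcal C$. We define two distributions on inputs, each with independent blocks.

- A *yes-block* consists of the $m$ views of a uniform word of $\mathcal C$.
- For a *no-block*, choose a uniform ordered pair of distinct vertices $(v,v')$ and a uniform word of $z^v+\mathcal C$. Include its view at every vertex except $v$, and include a second copy of the ball at $v'$.

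By Lemma 4.1(1), every string of no-blocks is at distance at least $1/800$ from $\mathcal P$. We compare Poisson-$\tau$ samples from the two distributions, where $\tau=m/(100\sqrt n)\le1/100$.

In a no-block, given $(v,v')$, vertices are seen independently with probability at most $2\tau\le1/10$, and $v$ is never seen. By Lemma 4.1(3), the set of seen vertices hides $v$ in every block, except with probability at most $1/n$. When it does, the views that are seen are distributed as those of a uniform word of $\mathcal C$. It remains to compare the numbers of times the slots are seen.

In a yes-block these counts $M_u$ are independent $\mathrm{Po}(\tau)$ variables. The likelihood ratio $\mathcal L$ of a no-block is the average over $(v,v')$ of $\mathbf 1_{M_v=0}\,2^{M_{v'}}$. Let $(w,w')$ be an independent copy of $(v,v')$, and put $I=\langle e_{v'}-e_v,\ e_{w'}-e_w\rangle$, where the $e_u$ are the standard basis vectors. The Poisson generating function gives $\mathsf E[\mathcal L^2]=\mathsf E[e^{\tau I}]$. The variable $I$ is symmetric, satisfies $|I|\le2$, and is nonzero with probability at most $4/m$. Thus
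$$\mathsf E[\mathcal L^2]\le1+\frac4m(\cosh2\tau-1)\le1+\frac{12\tau^2}m.$$

Over all $n/m$ blocks, the $\chi^2$ divergence is at most $e^{12\tau^2n/m^2}-1=e^{0.0012}-1$. The two samples therefore have statistical difference at most $0.02+1/n$. A Poisson-$\tau$ sample contains at least $\tau n/2$ draws with probability $1-o(1)$, so every tester needs more than $\tau n/2=m\sqrt n/200$ samples. □

## 5. Exact simulation on a nearby input

The number of times a ball appears in a Bernoulli sample is not a compound Poisson variable. We make it one by giving a few balls many copies.

*Proof of Theorem 2.4.* Let $\sigma=q/n$, $\rho=\sigma/(1-\sigma)\le1/2$, and $\kappa=4\rho^2$. Form a longer string $x^+$ as follows. Keep every ball of $x$, and independently give each ball $\mathrm{Po}(\kappa)$ groups of additional copies. The group sizes are independent geometric variables on $\{0,1,\dots\}$ with mean $1/\sigma$. The total number $Z$ of additional balls satisfies $\mathsf E[Z]=n\kappa/\sigma\le9q$.

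Take a Bernoulli-$\sigma$ sample of $x^+$. The number of sampled copies of a given ball, including the ball itself, has generating function
$$(1-\sigma+\sigma u)\exp\Big(\frac\kappa{2-u}-\kappa\Big)=\exp\Big(\sum_{j\ge1}c_j(u^j-1)\Big),\qquad c_j=\frac{(-1)^{j-1}\rho^j}j+\frac\kappa{2^{j+1}}.$$
Every $c_j$ is nonnegative, because $\rho^j/j\le\rho^22^{1-j}=\kappa2^{-j-1}$ for $j\ge2$. Consequently, the sample can also be generated in a second way. For each $j$, create $\mathrm{Po}(nc_j)$ packets of size $j$, and give each packet the color of an independent uniform ball of $x$.

The algorithm generates the packet sizes, conditioned on their sum being at least $q$. It orders all the elements at random and outputs the colors of the first $q$. These lie in at most $q$ packets, so it needs at most $q$ samples.

To define $x'$, return to the first description and impose the same condition. The condition has probability at least $1/2$, since $q$ is a median of $\mathrm{Bin}(n,q/n)$. So the conditional expectation of $Z$ is at most $18q$. Given $x^+$, the output is a uniform ordered $q$-subset of its balls. Extend it to a uniform ordering of $x^+$, and let $x'$ consist of the first $n$ balls. This string is exchangeable. It contains at least $n-Z$ original balls, so $d(x,x')\le Z/n$. □

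## 6. Fully symmetric problems

This section proves Theorem 2.6.

*Overview.* We describe a uniform algorithm that can fail only if some $x\in\mathcal Y$ and $y\in\mathcal N$ have similar expected statistics (Lemma 6.1). We then show that the light colors of such a pair also have similar statistics when sampled without replacement (Lemma 6.2). Finally, we combine the light colors of $y$ with the heavy colors of $x$. The result is close to $y$, yet a query algorithm cannot distinguish it from $x$ (Lemma 6.3).

*Parameters.* Let $q=Q(\mathcal Y,\mathcal N^\delta)$ and $L=\lceil C/\delta^2\rceil$, where $C$ is a sufficiently large constant. Let $\Lambda\ge L$ be a sufficiently large fixed power of $L$, determined in (8) below. Set
$$\gamma=\Lambda^{-100},\qquad\zeta=\gamma^{1/3},\qquad\sigma=100q/n,\qquad\tau=\sigma/\gamma.$$
If $\tau>1$, the theorem follows from (1). So assume $\tau\le1$, and put $\rho=\sigma/(1-\sigma)$ and $\tau_0=\tau+\ln(1-\sigma)$. Then $\sigma\le\gamma$, $\tau/2\le\tau_0\le\tau$, and $\tau n\ge1/\gamma$.

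A *pilot* is a Poisson-$\tau_0$ sample. A color is *light* if it appears at most $L$ times in the pilot, and *heavy* otherwise. A color of multiplicity $a$ is light with probability $w(a)=\Pr[M\le L]$, where $M\sim\mathrm{Po}(\tau_0a)$. Markov's inequality for $1/(M+1)$ and for $2^{-M}$ gives
$$a\,w(a)\le(L+1)/\tau_0,\qquad w(a)\le2^Le^{-\tau a/4}. \tag{5}$$

The *profile* of a list of nonnegative numbers maps each $t>0$ to the number of entries greater than $t$. The $L^1$ distance between two profiles equals the least $\ell_1$ distance between the lists over all reorderings, after padding with zeros. Let $\Phi_x$ be the profile of the multiplicities of $x$. If $x$ and $y$ have length $n$ and $\|\Phi_x-\Phi_y\|_1\le2\delta n$, then $d(x,y)\le\delta$ after the colors of $y$ are renamed.

Let $\Phi_x^{\rm hv}$ be the random profile of the multiplicities of the heavy colors, and put $\Psi_x=\mathsf E[\Phi_x^{\rm hv}]$. The number of heavy colors of multiplicity at least $k$ has variance at most $nw(k)/k$. Splitting the following sum at $k=8L/\tau$ and using (5), we get
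$$\mathsf E\|\Phi_x^{\rm hv}-\Psi_x\|_1\le\sum_{k\ge1}\sqrt{nw(k)/k}=O\big(\sqrt{nL/\tau}\big)=O(n/\sqrt L). \tag{6}$$
Finally, let $\mu_k(x)$ be the expected number of colors that appear exactly $k$ times in a Poisson-$\tau$ sample.

**Lemma 6.1.** *Either $S(\mathcal Y,\mathcal N)=O(\tau n)$, or there are $x\in\mathcal Y$ and $y\in\mathcal N$ with*
$$\big|\sqrt{\mu_k(x)}-\sqrt{\mu_k(y)}\big|\le20k\ \text{ for all }k\ge1,\qquad\|\Psi_x-\Psi_y\|_1=O(n/\sqrt L). \tag{7}$$

*Proof.* Let $(F_k)$ be the histogram of a Poisson-$\tau$ sample. Each $F_k$ is a sum of independent indicators, so $\mathsf E[(\sqrt{F_k}-\sqrt{\mu_k})^2]\le\mathsf{Var}[F_k]/\mu_k\le1$.

Also draw a pilot, and let $\hat\Psi$ be the profile of the numbers $M/\tau_0$, where $M$ ranges over the pilot counts of the heavy colors. For $M\sim\mathrm{Po}(t)$, we have $\mathsf E[|M-t|\mathbf 1_{M>L}]=O(t/\sqrt L)$. Indeed, this expectation is at most $\sqrt t$, which suffices when $t\ge L/2$. When $t<L/2$, it is at most $t\Pr[M\ge L]\le2t/L$. Summing over colors and using (6) gives $\mathsf E\|\hat\Psi-\Psi\|_1=O(n/\sqrt L)$.

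Call a string $x$ *consistent* with the data if $|\sqrt{F_k}-\sqrt{\mu_k(x)}|\le10k$ for all $k$ and $\|\hat\Psi-\Psi_x\|_1\le C_0n/\sqrt L$. For a suitable absolute constant $C_0$, the input is consistent with probability at least $0.9$. Accept if some string in $\mathcal Y$ is consistent. This algorithm is correct unless a string in $\mathcal Y$ and a string in $\mathcal N$ can be consistent with the same data, and that implies (7). □

For the rest of the section, fix a pair $x\in\mathcal Y$, $y\in\mathcal N$ satisfying (7). Let $\pi_j(a)=\Pr[\mathrm{Bin}(a,\sigma)=j]$, and let $N_x(a)$ be the number of colors of multiplicity $a$ in $x$. The expected histogram of the light colors in an independent Bernoulli-$\sigma$ sample is
$$\nu_j(x)=\sum_{a\ge1}N_x(a)\,w(a)\,\pi_j(a).$$

**Lemma 6.2.** *We have $\nu_1(x)\ge\sigma n/(2\Lambda^6)$, and $|\sqrt{\nu_j(x)}-\sqrt{\nu_j(y)}|\le\zeta^j$ for all $j\ge1$.*

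*Proof.* For either string, define
$$W(a)=N(a)w(a)(1-\sigma)^a,\qquad B_j=\sum_aW(a)\binom aj,\qquad A_i=\sum_aW(a)\frac{(\tau a)^i}{i!}.$$
Then $\nu_j=\rho^jB_j$. By the choice of $\tau_0$,
$$A_i=\sum_{l=0}^L(\tau_0/\tau)^l\binom{i+l}i\mu_{i+l}.$$
The coefficients are nonnegative and at most $(L+1)^i$. So (7) and the triangle inequality in $\ell_2$ give $|\sqrt{A_i(x)}-\sqrt{A_i(y)}|\le L^{O(i)}$ for $i\ge1$.

Expanding $(1+u)^a=e^{a\ln(1+u)}$ shows that $B_j=\sum_{i=1}^jc_{ji}\tau^{-i}A_i$, where $c_{ji}=[u^j]\ln^i(1+u)$. Cauchy's estimate on $|u|=1/2$ gives $|c_{ji}|\le2^j$. For $i\le j$, the quantity $a^i/i!$ is at most $e^j\binom aj$ if $a\ge j$, and at most $e^j$ otherwise. Hence $\tau^{-i}A_i\le e^j(B_j+n)$. Since $\tau\le1$, these bounds give, for a suitable $\Lambda=L^{O(1)}$,
$$|B_i(x)-B_i(y)|\le\Lambda^j\Big(\sqrt{\tau^{-j}(B_j(x)+n)}+\tau^{-j}\Big)\qquad(1\le i\le j). \tag{8}$$

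The term $n$ in (8) reflects balls drawn more than once. To remove it, we claim that
$$B_j(x)+\tau^{-j}\ge\Lambda^{-6j}n\qquad\text{for every }j\ge1. \tag{9}$$
Suppose that (9) fails for some $j$. By (8), the numbers $B_j(x)$, $B_j(y)$, and $|B_i(x)-B_i(y)|$ for $1\le i\le j$ are all at most $4\Lambda^{-2j}n$. For $1\le a<j$, the Bonferroni inequalities give
$$\Big|W(a)-\sum_{i=a}^{j-1}(-1)^{i-a}\binom iaB_i\Big|\le\binom jaB_j.$$
Also, $\sum_{a\ge j}aW(a)\le jB_j$. Therefore
$$\sum_aa\,|W_x(a)-W_y(a)|\le2^{O(j)}\Lambda^{-2j}n\le n/L.$$

By (5), $w(a)(1-(1-\sigma)^a)\le\sigma aw(a)=O(\gamma L)$. So the expected profiles of the light colors of $x$ and $y$ are within $O(n/L)$ of each other. Together with (7), this gives $\|\Phi_x-\Phi_y\|_1=O(n/\sqrt L)\le2\delta n$. Then $x\in\mathcal N^\delta$, a contradiction. This proves (9).

Substituting (9) into (8) gives
$$|B_j(x)-B_j(y)|\le3\Lambda^{4j}\tau^{-j/2}\sqrt{B_j(x)+\tau^{-j}}.$$
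Use $|\sqrt b-\sqrt{b'}|\le|b-b'|/\sqrt b$ if $B_j(x)\ge\tau^{-j}$, and $|\sqrt b-\sqrt{b'}|\le\sqrt{|b-b'|}$ otherwise. In both cases,
$$\big|\sqrt{\nu_j(x)}-\sqrt{\nu_j(y)}\big|\le5\Lambda^{4j}(\rho/\tau)^{j/2}\le\zeta^j.$$
Finally, (9) with $j=1$ gives $\nu_1(x)\ge\sigma n\Lambda^{-6}-\gamma\ge\sigma n/(2\Lambda^6)$. □

*Construction.* Draw independent pilots for $x$ and $y$. Let $y'$ be the disjoint union of the heavy colors of $x$, the light colors of $y$, and $p=\lceil\sqrt{\zeta n/\sigma}\,\rceil$ new colors of multiplicity one. All colors keep their multiplicities, and their names play no role. Note that $p\le2\sqrt{\zeta n/\sigma}\le2\sqrt\zeta\,n$.

**Lemma 6.3.**

1. *With probability at least $0.9$, the string $y'$ has length at least $n$, and all its $n$-element subsets lie in $\mathcal N^\delta$.*
2. *The histograms of Bernoulli-$\sigma$ samples from $x$ and from the random string $y'$ have statistical difference at most $0.1$.*

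*Proof of part 1.* Let $Z_x$ and $Z_y$ be the numbers of balls with light colors. For either string, $\sigma\mathsf E[Z]=\sum_jj\nu_j$ and $\nu_j\le\sigma n$. So Lemma 6.2 gives $|\mathsf E[Z_x-Z_y]|=O(\zeta\sqrt{n/\sigma})$. By (5), both variances are $O(nL/\tau)=O(\zeta^2n/\sigma)$. Thus $|Z_x-Z_y|\le p$ except with probability $O(\sqrt\zeta)$. In that case the length of $y'$ is between $n$ and $n+2p$.

The profile of any $n$-subset of $y'$ is then within $\|\Phi_x^{\rm hv}-\Phi_y^{\rm hv}\|_1+3p$ of $\Phi_y$. By (6), (7), and Markov's inequality, this is at most $2\delta n$ with probability at least $0.95$. Since $|\Sigma|\ge n$, the colors of such a subset can be named in $\Sigma$. □

*Proof of part 2.* The light colors alone need not have a nearly Poisson histogram. We therefore add to them some randomness extracted from the heavy colors of $x$, which the two strings share.

For a color of multiplicity $a$, put
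$$z=\sigma a,\qquad\beta=\tfrac12e^{-2z},\qquad\eta=\gamma e^{-2z}.$$
Its count in the sample has distribution $\pi=\mathrm{Bin}(a,\sigma)$, and $\pi_0\ge2\beta$. So $\pi$ is a mixture in which one component, of weight $\beta$, draws from $\pi$ with probability $\eta$ and equals 0 otherwise. Select a mixture component independently for each heavy color of $x$, and call the color *faint* if it receives this one.

Condition on which colors are light and which are faint. The remaining heavy colors of $x$ contribute identically and independently to both histograms, so we may discard them. Before conditioning, what is left has expectations
$$\lambda_j=\nu_j(x)+g_j,\qquad\lambda'_j=\nu_j(y)+g_j+\sigma p\,\mathbf 1_{j=1},\qquad\text{where } g_j=\sum_{\text{colors of }x}(1-w)\beta\eta\,\pi_j.$$
Lemma 6.2 gives
$$\|\sqrt\lambda-\sqrt{\lambda'}\|_2=O\Big(\zeta+\sigma p/\sqrt{\nu_1(x)}\Big)=O(\Lambda^3\sqrt\zeta). \tag{10}$$

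Let $J=\{j:\lambda_j\ge\zeta^j\}$, and note that $1\in J$. By Lemma 6.2, we have $\lambda'_j\ge\lambda_j/4$ for $j\in J$ and $\lambda'_j\le4\zeta^j$ for $j\notin J$. All coordinates outside $J$ thus vanish except with probability $O(\zeta)$. To the coordinates in $J$ we apply Claim A.2. It requires bounds on $V_j$ and $V'_j$, the sums over the colors of $x$ and of $y'$, respectively, of the expected squared conditional probability of contributing to coordinate $j$.

Since $\pi_j\le\binom aj\sigma^j\le z^j/j!$, we have
$$V_j\le\Theta_j:=\sum_{\text{colors of }x}(w+\beta\eta^2)\,\pi_j\,\frac{z^j}{j!}.$$
Each color contributes at least $\max\{w,\beta\eta\}\pi_j$ to $\lambda_j$. We compare its contributions to $\Theta_j$ and to $\lambda_j$.

- If $z\le\sqrt\gamma$, their ratio is at most $2\gamma^{j/2}$.
- If $z>\sqrt\gamma$, then (5) gives $w\le2^Le^{-z/(4\gamma)}\le\beta\eta^2$. The ratio is then at most $2\eta z^j/j!\le2\gamma2^{-j}$.

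Hence
$$\Theta_j\le4\sqrt\gamma\,2^{-j}\lambda_j. \tag{11}$$

The light colors of $y$ contribute at most $(\sigma\rho)^j\sum_aW_y(a)\binom aj^2$ to $V'_j$. Counting pairs of $j$-sets by their union gives $\binom aj^2=\sum_{i=j}^{2j}b_{ji}\binom ai$ with $0\le b_{ji}\le3^i$. By Lemma 6.2, $B_i(y)\le2B_i(x)+2\zeta^{2i}\rho^{-i}$. So this contribution is at most
$$2(\sigma\rho)^j\sum_aW_x(a)\binom aj^2+2\sum_{i=j}^{2j}(3\zeta^2)^i\le2\Theta_j+4(3\zeta^2)^j.$$
The faint colors contribute at most $\Theta_j$, and the new colors contribute $p\sigma^2\le\sigma\lambda'_1$ when $j=1$. With (11), we obtain
$$\sum_{j\in J}V_j/\lambda_j=O(\zeta),\qquad\sum_{j\in J}V'_j/\lambda'_j=O(\zeta).$$

By Claim A.2, on the coordinates in $J$ the two conditional distributions are within expected statistical difference $O(\sqrt\zeta)$ of $\mathrm{Po}(\lambda)$ and $\mathrm{Po}(\lambda')$, respectively. By (10) and Claim A.1(1), the total statistical difference is $O(\Lambda^3\sqrt\zeta)\le0.1$. □

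*Proof of Theorem 2.6.* Apply Lemma 3.1 to $(\mathcal Y,\mathcal N^\delta)$ to obtain a function $f$ of the histogram. Suppose that a pair satisfying (7) exists. The expectation of $f$ is at least $0.65$ on $x$. By Lemma 6.3(1), it is at most $1/3+0.1$ on $y'$. This contradicts Lemma 6.3(2). So no such pair exists, and Lemma 6.1 gives $S(\mathcal Y,\mathcal N)=O(\tau n)=O(q/\gamma)=\delta^{-O(1)}q$. □

Some polynomial dependence on $\delta$ is necessary. Let $\mathcal P$ be the property that all colors are distinct, which has $Q_\varepsilon(\mathcal P)=O(\sqrt{n/\varepsilon})$. Erasing the views from the instances of section 4 shows that $S_{1/m}(\mathcal P)=\Omega(m\sqrt n)$. With $\varepsilon=1/m$ and $\delta=\varepsilon/2$, the ratio is $\Omega(\delta^{-1/2})$.

## Appendix A. Poisson approximation of histograms

For a nonnegative vector $\lambda$, let $\mathrm{Po}(\lambda)$ be the distribution with independent $\mathrm{Po}(\lambda_j)$ coordinates. Let $r=(r_{ij})$ be a finite nonnegative matrix with row sums at most 1. Let each row $i$ independently choose column $j$ with probability $r_{ij}$, and no column with the remaining probability. We write $\mathcal M(r)$ for the distribution of the column counts, and interpret $0/0$ as 0.

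**Claim A.1.**

1. *The statistical difference between $\mathrm{Po}(\lambda)$ and $\mathrm{Po}(\lambda')$ is at most $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$.*
2. (Roos [Roo99]) *If $X_j=\sum_ir_{ij}$, then the statistical difference between $\mathcal M(r)$ and $\mathrm{Po}(X)$ is $O\big(\sum_j\sum_ir_{ij}^2/X_j\big)$.*

Item 1 holds because the Hellinger affinity of the two distributions is $\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$.

**Claim A.2.** *Suppose that the rows of $r$ are independent random vectors. Put $\lambda_j=\sum_i\mathsf E[r_{ij}]$, $V_j=\sum_i\mathsf E[r_{ij}^2]$, and $\kappa=\sum_jV_j/\lambda_j$. Then the expected statistical difference between $\mathcal M(r)$ and $\mathrm{Po}(\lambda)$ is $O(\sqrt\kappa)$.*

*Proof.* We may assume $\kappa\le1$. Since $\mathsf{Var}[X_j]\le V_j$, we have $\Pr[X_j<\lambda_j/2]\le4V_j/\lambda_j^2$. On this event, $\sum_ir_{ij}^2/X_j\le X_j\le\lambda_j/2$. Hence
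$$\mathsf E\Big[\sum_ir_{ij}^2/X_j\Big]\le\frac{2V_j}{\lambda_j}+\frac{\lambda_j}2\cdot\frac{4V_j}{\lambda_j^2}=\frac{4V_j}{\lambda_j}.$$
Also, $\mathsf E\|\sqrt X-\sqrt\lambda\|_2^2\le\sum_j\mathsf{Var}[X_j]/\lambda_j\le\kappa$. Now apply both parts of Claim A.1. □

## References

[AR94] N. Alon and Y. Roichman, *Random Cayley graphs and expanders*, Random Structures Algorithms, 5 (1994), pp. 271–284.

[BKS01] Z. Bar-Yossef, R. Kumar, and D. Sivakumar, *Sampling algorithms: Lower bounds and applications*, in Proceedings of STOC, 2001, pp. 266–275.

[BHR05] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, *Some 3CNF properties are hard to test*, SIAM J. Comput., 35 (2005), pp. 1–21.

[CFG⁺22] S. Chakraborty, E. Fischer, A. Ghosh, G. Mishra, and S. Sen, *Exploring the gap between tolerant and non-tolerant distribution testing*, in Proceedings of RANDOM, 2022; arXiv:2110.09972.

[DF80] P. Diaconis and D. Freedman, *Finite exchangeable sequences*, Ann. Probab., 8 (1980), pp. 745–764.

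[Fre77] D. Freedman, *A remark on the difference between sampling with and without replacement*, J. Amer. Statist. Assoc., 72 (1977), p. 681.

[GR16] O. Goldreich and D. Ron, *On sample-based testers*, ACM Trans. Comput. Theory, 8 (2016).

[GT56] I. J. Good and G. H. Toulmin, *The number of new species, and the increase in population coverage, when a sample is increased*, Biometrika, 43 (1956), pp. 45–63.

[KS06] G. J. Kerns and G. J. Székely, *De Finetti's theorem for abstract finite exchangeable sequences*, J. Theoret. Probab., 19 (2006), pp. 589–608.

[RRSS09] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 39 (2009), pp. 813–842.

[Roo99] B. Roos, *On the rate of multivariate Poisson convergence*, J. Multivariate Anal., 69 (1999), pp. 120–134.

[SS96] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inform. Theory, 42 (1996), pp. 1710–1722.

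[Sta78] A. J. Stam, *Distance between sampling with and without replacement*, Statist. Neerlandica, 32 (1978), pp. 81–91.

[Sud10] M. Sudan, *Invariance in property testing*, in Property Testing, Lecture Notes in Comput. Sci. 6390, Springer, 2010, pp. 211–227.

[Tan81] R. M. Tanner, *A recursive approach to low complexity codes*, IEEE Trans. Inform. Theory, 27 (1981), pp. 533–547.

[VV11] G. Valiant and P. Valiant, *Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs*, in Proceedings of STOC, 2011, pp. 685–694.

[Val11] P. Valiant, *Testing symmetric properties of distributions*, SIAM J. Comput., 40 (2011), pp. 1927–1968.

[WY18] Y. Wu and P. Yang, *Sample complexity of the distinct elements problem*, Math. Stat. Learn., 1 (2018), pp. 37–72.
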